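\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Analysis of Double-Loop Primal-Dual Smoothing\\ for Nonsmooth Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $\Oc(1/k)$ last-iterate rate of the double-loop ASGARD method of Tran-Dinh, Alacaoglu, Fercoq, and Cevher, with general Bregman distances.
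Once the smoothed gap is divided by the smoothness parameter, the primal steps bound its partial sums from above and the dual steps bound them from below.
The rate follows by subtraction.
Our constant is slightly smaller than the one established by the original proof.
The original statement omits one term of that constant, and we show that this term can be neither dropped nor scaled down.
The same argument also gives the rate for constrained problems.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the convex program
\begin{equation}\label{eq:P}
P^\star := \min_{x\in\R^p}\big\{P(x) := f(x)+g(Ax)\big\},
\end{equation}
in which $A\in\R^{n\times p}$ is nonzero and the proper, closed, convex functions $f$ and $g$ need not be smooth.

Tran-Dinh, Alacaoglu, Fercoq, and Cevher \cite{TAFC} solve \eqref{eq:P} by a double-loop version of the accelerated smoothed gap reduction method, ASGARD \cite{TFC}.
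Each stage smooths $g$ around a dual center and runs a prescribed number of accelerated proximal gradient steps.
The center is then moved and the smoothing is reduced.
Their main result, \cite[Theorem 3.1]{TAFC}, bounds the objective residual at the end of every stage by $\Oc(1/k)$, where $k$ counts all inner iterations.
The proof imports a one-step estimate from \cite{TFC}, shifts the gap so that it can be summed over a stage, and then solves a coupled primal-dual recursion with error terms.

We organize the argument around an observation on real sequences.
If $u_s\geq0$ and
\begin{equation}\label{eq:sandwich}
v_{s+1}-v_s \;\leq\; \sigma_s \;\leq\; u_s-u_{s+1}\qquad\text{for all } s\geq0,
\end{equation}
then $\sum_{i\leq s}\sigma_i\leq u_0$ and $\sum_{i<s}\sigma_i\geq v_s-v_0$. Subtracting gives
\begin{equation}\label{eq:last}
\sigma_s+v_s\leq u_0+v_0 .
\end{equation}
We take for $\sigma_s$ the smoothed gap at the end of stage $s$, divided by the smoothness parameter $\beta_s$.
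The left inequality in \eqref{eq:sandwich} comes from the update of the center, and the right one from the inner loop.
Then \eqref{eq:last} says that the gap is at most a constant times $\beta_s$, which is the theorem.

\paragraph{The constrained setting:}
When $g$ is the indicator function of $b+\Kc$ for a closed convex set $\Kc$, problem \eqref{eq:P} reads
\begin{equation}\label{eq:C}
f^\star := \min_{x\in\R^p}\big\{f(x)\mid Ax-b\in\Kc\big\}.
\end{equation}
This case is the subject of a companion result, \cite[Theorem 3.2]{TAFC}.

\paragraph{Contributions:}
\begin{itemize}
\item[(a)] We prove the main theorem of \cite{TAFC} for arbitrary norms, Bregman distances, and admissible parameters. Beyond the existence of a saddle point, the only tools are \eqref{eq:last} and the three-point inequality.
\item[(b)] We show that the bound printed in \cite[Theorem 3.1]{TAFC} is false, because a term present in its proof is missing from its statement. Our theorem includes this term, with the best possible coefficient. We also settle two discrepancies between the algorithm listed in \cite{TAFC} and its analysis.
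\item[(c)] We derive the rate for \eqref{eq:C} from the same two lemmas.
\end{itemize}
All comments on \cite{TAFC} refer to the arXiv version of August 2018.

\paragraph{Paper organization:}
Section~\ref{sec:tools} fixes the setting, and Section~\ref{sec:main} states the algorithm and the theorems.
Section~\ref{sec:examples} contains the examples for (b), and Section~\ref{sec:prev} discusses earlier work.
The proofs are in Section~\ref{sec:proofs}, which can be read directly after Section~\ref{sec:main}.

\section{Mathematical tools}\label{sec:tools}
\paragraph{Notation:}
The spaces $\R^p$ and $\R^n$ carry arbitrary norms $\nm{\cdot}_\Xc$ and $\nm{\cdot}_\Yc$.
We write $\nm{\cdot}_{\Yc,*}$ for the dual of the latter and put $\nm{A}:=\max_{x\neq0}\nm{Ax}_{\Yc,*}/\nm{x}_\Xc$.
The conjugate of $g$ is $g^*$, and $\Yc:=\dom g^*$.

\subsection{Primal-dual formulation}
We keep the hypotheses of \cite{TAFC}, the first for \eqref{eq:P} and the second for \eqref{eq:C}.

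\begin{assumption}\label{as:1}
Problem \eqref{eq:P} has a solution $x^\star$, and $\Yc$ is bounded.
\end{assumption}

\begin{assumption}\label{as:2}
Problem \eqref{eq:C} has a solution $x^\star$, and some $x$ in the relative interior of $\dom f$ has $Ax-b$ in the relative interior of $\Kc$.
\end{assumption}

Let $\Lc(x,y):=f(x)+\ip{Ax,y}-g^*(y)$, so that $P(x)=\sup_{y\in\Yc}\Lc(x,y)$.
Under either assumption, Fenchel duality \cite[Corollary 31.2.1]{R70} shows that a dual solution exists and that every dual solution $y^\star$ satisfies
\begin{equation}\label{eq:saddle}
\Lc(x^\star,y)\leq P^\star\leq\Lc(x,y^\star)\qquad\text{for all } x\in\dom f,\ y\in\Yc .
\end{equation}

\subsection{Bregman distances and the three-point inequality}
A differentiable, $1$-strongly convex function $h$ induces the Bregman distance
\[
B(w,z):=h(w)-h(z)-\ip{\nabla h(z),w-z}\geq\tfrac12\nm{w-z}^2 .
\]
Let $d_\Xc$ and $b_\Yc$ be induced by such functions $q_\Xc$ and $p_\Yc$, whose domains contain $\dom f$ and $\Yc$, respectively.
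As in \cite{TAFC}, the subproblems of the algorithm are taken to be solvable.
Differentiability is needed only at their centers and solutions, so the entropy is allowed.

Suppose that $\phi$ is convex, $\dom\phi\subseteq\dom h$, $c>0$, and $z^+$ minimizes $\phi+cB(\cdot,z)$.
The three-point inequality \cite{CT} states that
\begin{equation}\label{eq:three}
\phi(z^+)+cB(z^+,z)\leq\phi(w)+cB(w,z)-cB(w,z^+)\qquad\text{for all } w\in\dom\phi .
\end{equation}
It is the optimality condition $c(\nabla h(z)-\nabla h(z^+))\in\partial\phi(z^+)$, rewritten with the identity
$B(w,z)-B(w,z^+)-B(z^+,z)=\ip{\nabla h(z^+)-\nabla h(z),w-z^+}$.

\subsection{Smoothing and the normalized gap}
Stage $s$ applies Nesterov's smoothing \cite{N05} with a parameter $\beta_s>0$ and a center $\dot y^s$. Its dual step is
\begin{equation}\label{eq:ys}
y_s(x):=\argmin_{y\in\Yc}\big\{g^*(y)-\ip{Ax,y}+\beta_s b_\Yc(y,\dot y^s)\big\}.
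\end{equation}
For $x\in\dom f$ and $y\in\Yc$, define
\begin{equation}\label{eq:G}
\ell_s(x,y):=\frac{\Lc(x,y)-P^\star}{\beta_s}-b_\Yc(y,\dot y^s),
\qquad
G_s(x):=\max_{y\in\Yc}\ell_s(x,y)=\ell_s(x,y_s(x)).
\end{equation}
Thus $\beta_sG_s$ is the smoothed gap of \cite{TAFC,TFC}.

\section{Main results: The rate of double-loop ASGARD}\label{sec:main}
\subsection{The algorithm and its convergence guarantee}
\textbf{The algorithm:} The following method is \cite[Algorithm 2]{TAFC}.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Algorithm 1} (Double-loop ASGARD)

\smallskip
Choose $\beta_0>0$, $\omega>1$, an integer $m_0\geq1$, and points $\bar x^0=\hat x^0$ and $\dot y^0$. Set $K_0:=0$.

For $s=0,1,\dots$, carry out the following two steps.
\begin{enumerate}
\item For $j=0,\dots,m_s-1$, put $k:=K_s+j$ and $\tau_k:=\frac{2}{j+2}$, and compute
\begin{align*}
\tilde x^k&:=(1-\tau_k)\bar x^k+\tau_k\hat x^k,\qquad \tilde y^{k+1}:=y_s(\tilde x^k),\\
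\hat x^{k+1}&:=\argmin_x\Big\{f(x)+\ip{Ax,\tilde y^{k+1}}+\tfrac{\tau_k\nm{A}^2}{\beta_s}\,d_\Xc(x,\hat x^k)\Big\},
\end{align*}
followed by one of
\begin{align*}
\bar x^{k+1}&:=(1-\tau_k)\bar x^k+\tau_k\hat x^{k+1}, &&\text{(Option 1)}\\
\bar x^{k+1}&\in\argmin_x\Big\{f(x)+\ip{Ax,\tilde y^{k+1}}+\tfrac{\nm{A}^2}{2\beta_s}\nm{x-\tilde x^k}_\Xc^2\Big\}. &&\text{(Option 2)}
\end{align*}
\item Set $K_{s+1}:=K_s+m_s$, $\ \dot y^{s+1}:=y_s(\bar x^{K_{s+1}})$, and $m_{s+1}:=\lfloor\omega(m_s+1)\rfloor$. Choose $\beta_{s+1}$ as in Theorem~\ref{th:main} or Theorem~\ref{th:constr}.
\end{enumerate}
\end{minipage}}
\medskip

For Euclidean $d_\Xc$, there is also a FISTA variant. It uses Option 2 and replaces the update of $\hat x^{k+1}$ by $\hat x^{k+1}:=\hat x^k+(\bar x^{k+1}-\tilde x^k)/\tau_k$.
Both theorems below cover all three variants.

Algorithm 1 differs from the listing in \cite{TAFC} in two places.
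\begin{itemize}
\item \emph{The restart.} We follow the proof in \cite{TAFC}, where $\bar x^{K_{s+1}}$ is the output of the inner loop and the center moves by \eqref{eq:ys}. The listing shows only the Euclidean form of this move, and it first overwrites $\bar x^{K_{s+1}}$ by $\hat x^{K_{s+1}}$. The next stage starts from $\hat x^{K_{s+1}}$ in any case, since $\tau_{K_{s+1}}=1$. The bound is false for the overwritten point (Example~\ref{ex:overwrite}).
\item \emph{Option 2.} We use the squared norm, as Tseng \cite{T08} does, where the listing has $d_\Xc$. The two agree in the Euclidean case. With a general $d_\Xc$ in this step, the bound is false (Example~\ref{ex:option}).
\end{itemize}

\noindent\textbf{Convergence guarantee:} The rates are expressed through
\[
\kappa_0:=m_0+\frac{\omega}{\omega-1},
\qquad
\eta_s:=\frac{\omega\kappa_0}{(\omega-1)K_{s+1}+\kappa_0}=\Oc\Big(\frac1{K_{s+1}}\Big).
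\]

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:1}, run Algorithm 1 with $\beta_{s+1}:=\beta_s/\omega$. Put
\[
R_0^2:=\frac{4\nm{A}^2}{(m_0+1)^2}d_\Xc(x^\star,\bar x^0)+\beta_0^2\,b_\Yc(y^\star,\dot y^0),
\qquad
D_\Yc:=\sup_{y\in\Yc,\ s\geq0}b_\Yc(y,\dot y^s).
\]
Then, for every $s\geq0$,
\begin{equation}\label{eq:main}
0\leq P(\bar x^{K_{s+1}})-P^\star\leq\frac{\eta_s}{\beta_0}\left[R_0^2+\frac{\beta_0^2\,\omega D_\Yc}{(\omega-1)(m_0+1)}+\beta_0^2D_\Yc\right].
\end{equation}
In particular, the residual is $\Oc(1/K_{s+1})$ when $D_\Yc$ is finite.
\end{theorem}

Two remarks relate this statement to \cite[Theorem 3.1]{TAFC}.
\begin{itemize}
\item The proof in \cite{TAFC} yields \eqref{eq:main} with $m_0$ in place of $m_0+1$ in the middle term. Its last step adds the smoothing error $\beta_sD_\Yc$, which accounts for $\beta_0^2D_\Yc$ in the bracket. The printed statement leaves this term out, but it is needed in full (Examples~\ref{ex:term} and~\ref{ex:sharp}).
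\item The rate in \cite{TAFC} likewise relies on $D_\Yc<\infty$. Since $\Yc$ is bounded, this holds whenever $\nabla p_\Yc$ is bounded on $\Yc$, for instance in the Euclidean case.
\end{itemize}

\subsection{Application to constrained problems}
For \eqref{eq:C}, the set $\Yc$ is unbounded in general.
Following \cite{TAFC}, we assume instead that $\nabla p_\Yc$ is $L_{b_\Yc}$-Lipschitz.
Distances to $\Kc$ are measured in $\nm{\cdot}_{\Yc,*}$.

\begin{theorem}\label{th:constr}
Under Assumption~\ref{as:2}, run Algorithm 1 with $m_0>\frac1{\omega-1}$ and
$\beta_{s+1}:=\frac{\beta_s(m_{s+1}+1)}{\omega\sqrt{m_{s+1}(m_{s+1}+3)}}$. Put
\[
\hat R_0^2:=\frac{4\nm{A}^2d_\Xc(x^\star,\bar x^0)+\beta_0^2m_0(m_0+3)\,b_\Yc(y^\star,\dot y^0)}{(m_0+1)^2},
\quad
\rho_0:=\beta_0\Big(1-\frac1{(\omega-1)m_0}\Big),
\]
and $r:=\hat R_0/\rho_0$. Then, for every $s\geq0$, the point $x:=\bar x^{K_{s+1}}$ satisfies
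\begin{gather}
\dist_\Kc(Ax-b)\leq2\sqrt2\,\beta_0L_{b_\Yc}r\,\eta_s,\label{eq:feas}\\
-\nm{y^\star}_\Yc\dist_\Kc(Ax-b)\leq f(x)-f^\star\leq\eta_s\Big[\frac{\hat R_0^2}{\rho_0}+\frac{\beta_0L_{b_\Yc}}2\big(\nm{y^\star}_\Yc+\sqrt2\,r\big)^2\Big].\label{eq:obj}
\end{gather}
\end{theorem}

The feasibility bound and the lower bound are sharper than those of \cite[Theorem 3.2]{TAFC}.
The upper bound there has $\nm{y^\star}_\Yc^2+2r^2$ in place of $(\nm{y^\star}_\Yc+\sqrt2\,r)^2$, which is smaller by a factor of at most two.
Its derivation drops the cross term in $\nm{(\dot y^s-y^\star)+y^\star}^2$, and we do not claim that constant.

\section{Numerical examples: The limits of the statement}\label{sec:examples}
These examples are not used in the proofs.
All of them have $n=p=1$, $A=1$, and $\beta_0=1$, and concern the stage $s=0$, for which $\eta_0=\kappa_0/(\kappa_0-1)$.
Distances are Euclidean unless specified.

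\begin{example}[The term $\beta_0^2D_\Yc$ is needed]\label{ex:term}
Take $f=0$ and $g=|\cdot|$, so that $x^\star=y^\star=0$.
Let $\omega=2$, $m_0=10$, $\bar x^0=0$, and $\dot y^0=\frac12$.
The first step moves $\bar x$ and $\hat x$ to $-\frac12$, where they stay until the stage ends.
The next stage moves them to $0$, and $\dot y^s=0$ for all $s\geq1$.
Hence $R_0^2=\frac18$, $D_\Yc=\frac98$, and $P(\bar x^{K_1})-P^\star=\frac12$.
The bound printed in \cite{TAFC} is
\[
\frac{\eta_0}{\beta_0}\Big[R_0^2+\frac{\beta_0^2\omega D_\Yc}{(\omega-1)m_0}\Big]=\frac{12}{11}\Big(\frac18+\frac9{40}\Big)=\frac{21}{55}<\frac12 .
\]
\end{example}

\begin{example}[Its coefficient is optimal]\label{ex:sharp}
Fix $\delta\in(0,1)$ and $t\geq1$.
Take $f(x)=-\delta x$ with domain $[0,\infty)$, $g(u)=\max\{u,0\}$, and $p_\Yc(y)=y\ln y$ on $\Yc=[0,1]$.
Then $(x^\star,y^\star)=(0,\delta)$ is a saddle point, and $y_s(x)=\min\{1,\dot y^se^{x/\beta_s}\}$.
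Start from $\bar x^0=t$ and $\dot y^0=\delta e^{-t}$.
The first stage stays at $t$, with residual $(1-\delta)t$.
We have $b_\Yc(y^\star,\dot y^0)\leq\delta t$. The centers never decrease, so $D_\Yc\leq t+\ln(1/\delta)$.
If \eqref{eq:main} held with $c\beta_0^2D_\Yc$ as its last term for some $c\geq0$, then $m_0\to\infty$ would give $(1-2\delta)t\leq c\,(t+\ln(1/\delta))$.
Letting $t\to\infty$ and then $\delta\to0$ forces $c\geq1$.
\end{example}

\begin{example}[The output must be $\bar x$]\label{ex:overwrite}
In Example~\ref{ex:term}, start instead from $\bar x^0=19$ and $\dot y^0=0$.
By induction, $\tilde y^j=1$, $\hat x^j=19-j(j+3)/4$, and $\bar x^j=19-(j^2+5j+2)/8$ for $1\leq j\leq10$.
So $P(\hat x^{K_1})-P^\star=13.5$. Since $D_\Yc\leq2$, both \eqref{eq:main} and the printed bound are below $10$.
\end{example}

\begin{example}[Option 2 needs the squared norm]\label{ex:option}
Take $f=10|\cdot|$, $g=0$, and $\dot y^0=0$, so that $D_\Yc=0$.
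Let $q_\Xc(x)=\frac12x^2+\frac{399}2\max\{x-1,0\}^2$, $\bar x^0=\omega=\frac{21}{20}$, and $m_0=2$.
Then $q_\Xc'(\bar x^0)=d_\Xc(0,\bar x^0)=21$.
If Option 2 uses $d_\Xc(x,\tilde x^k)$ in place of $\frac12|x-\tilde x^k|^2$, then $\hat x^1=\bar x^1$, $q_\Xc'(\bar x^1)=11$, and $q_\Xc'(\bar x^2)=1$.
So $\bar x^2=1$ and the residual is $10$. Both \eqref{eq:main} and the printed bound equal $\frac{23}{22}\cdot\frac{28}3<10$.
\end{example}

\section{Discussion and comparison with previous work}\label{sec:prev}
The algorithm and its rate are due to \cite{TAFC}, which contains the only earlier proof that we know of.
Up to scaling, that proof also reaches \eqref{eq:lower} and \eqref{eq:stage} below, and our iteration count \eqref{eq:count} is taken from it.
Its outer recursion corresponds to eliminating $\sigma_s$ between these two estimates.
Our contribution is a shorter way to obtain them and to pass from them to the theorem.
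In the scale of $G_s$, each estimate telescopes separately. Table~\ref{tab:compare} lists the steps that this removes.

\begin{table}[ht]
\centering\small
\caption{The two proofs, step by step.}\label{tab:compare}
\smallskip
\begin{tabular}{p{2.1cm}p{6.3cm}p{5.2cm}}
\toprule
Step & Proof in \cite{TAFC} & This paper\\
\midrule
One iteration & Refers to the argument of \cite[Lemma 11]{TFC}, which uses properties of the smoothed function. & Applies \eqref{eq:three} once in $y$ and once in $x$.\\
\addlinespace
Inner loop & Shifts the gap to make it nonnegative, relaxes the weights, sums $1/\tau_k$, and undoes the shift. & Adds up the inequalities as they stand.\\
\addlinespace
Outer loop & Unrolls a coupled recursion, bounds a convolution of its errors, and substitutes back. & Subtracts two telescoping sums.\\
\addlinespace
Feasibility & Solves a quadratic inequality in a separate lemma. & Reads it off the dual step.\\
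\bottomrule
\end{tabular}
\end{table}

The other ingredients are classical.
Inequality \eqref{eq:upper} is the descent inequality for Nesterov's smoothed function \cite{N05}.
The chain \eqref{eq:chain} follows Auslender and Teboulle \cite{AT} and Tseng \cite{T08}, and its FISTA form follows Beck and Teboulle \cite{BT}.
Keeping the leftover terms when summing such inequalities is a device used by Chambolle and Dossal \cite{CD}.
The two halves of \eqref{eq:sandwich} can be read as regret bounds for a primal and a dual player, a viewpoint developed for accelerated methods in, e.g., \cite{WA}.
Bounding infeasibility by the change in the multiplier is standard for augmented Lagrangian methods \cite{R76}.

Later papers analyze related but different algorithms.
Tran-Dinh \cite{TD} unifies the analysis of single-loop ASGARD, whose center is fixed.
Fercoq et al.\ \cite{FANC} study a stochastic double-loop method, also with a fixed center.
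Li and Qu \cite{LQ} and Burns and Liang \cite{BL} treat inexact augmented Lagrangian methods with regularized subproblems.
Sujanani, Ghadimi, and Wolkowicz \cite{SGW} obtain optimal nonergodic bounds, also using a telescoping dual estimate, for a compact primal domain and inner loops stopped by a stationarity test.

\section{Convergence analysis: The proof of Theorems~\ref{th:main} and~\ref{th:constr}}\label{sec:proofs}
We abbreviate
\[
\sigma_s:=G_s(\bar x^{K_{s+1}}),\qquad
v_s:=b_\Yc(y^\star,\dot y^s),\qquad
d_k:=d_\Xc(x^\star,\hat x^k),\qquad
M_s:=\nm{A}^2/\beta_s^2 .
\]

\subsection{Two estimates for one stage}
\begin{lemma}[Dual step]\label{le:dual}
For all $x\in\dom f$ and $\tilde x\in\R^p$,
\begin{align}
G_s(x)&\leq\ell_s(x,y_s(\tilde x))+\tfrac{M_s}2\nm{x-\tilde x}_\Xc^2,\label{eq:upper}\\
G_s(x)&\geq b_\Yc(y^\star,y_s(x))-v_s.\label{eq:lower}
\end{align}
In particular, $G_s\geq-v_s$ and $\sigma_s\geq v_{s+1}-v_s$.
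\end{lemma}

\begin{proof}
Let $\tilde y:=y_s(\tilde x)$. Applying \eqref{eq:three} to \eqref{eq:ys} at $\tilde x$ and dividing by $\beta_s$ gives, for all $y\in\Yc$,
\[
\ell_s(x,y)\leq\ell_s(x,\tilde y)+\tfrac1{\beta_s}\ip{A(x-\tilde x),y-\tilde y}-b_\Yc(y,\tilde y).
\]
The middle term on the right is at most $\frac{M_s}2\nm{x-\tilde x}_\Xc^2+\frac12\nm{y-\tilde y}_\Yc^2$, and $b_\Yc(y,\tilde y)\geq\frac12\nm{y-\tilde y}_\Yc^2$. This proves \eqref{eq:upper}.
For \eqref{eq:lower}, take $\tilde x=x$ and $y=y^\star$, and note that $\ell_s(x,y^\star)\geq-v_s$ by \eqref{eq:saddle}.
\end{proof}

\begin{lemma}[Inner loop]\label{le:primal}
With $a_s:=\frac{4M_s}{(m_s+1)^2}$ and $\epsilon_s:=\frac{m_s-1}{(m_s+1)^2}$, we have
\begin{equation}\label{eq:stage}
\sigma_s\leq a_s(d_{K_s}-d_{K_{s+1}})+\epsilon_sv_s .
\end{equation}
\end{lemma}

\begin{proof}
Fix $k=K_s+j$. Write $\tau:=\tau_k$ and $z:=(1-\tau)\bar x^k+\tau\hat x^{k+1}$, so that $z-\tilde x^k=\tau(\hat x^{k+1}-\hat x^k)$.
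Let $\psi$ be the convex function $\ell_s(\cdot,\tilde y^{k+1})$.
The point $\hat x^{k+1}$ minimizes $\psi+\tau M_sd_\Xc(\cdot,\hat x^k)$.
The point $\bar x^{k+1}$ either equals $z$ or minimizes $\psi+\frac{M_s}2\nm{\cdot-\tilde x^k}_\Xc^2$.
Using \eqref{eq:upper}, then convexity of $\psi$ and strong convexity of $q_\Xc$, and then \eqref{eq:three}, we get
\begin{equation}\label{eq:chain}
\begin{aligned}
G_s(\bar x^{k+1})&\leq\psi(z)+\tfrac{M_s}2\nm{z-\tilde x^k}_\Xc^2\\
&\leq(1-\tau)\psi(\bar x^k)+\tau\big[\psi(\hat x^{k+1})+\tau M_sd_\Xc(\hat x^{k+1},\hat x^k)\big]\\
&\leq(1-\tau)\psi(\bar x^k)+\tau\psi(x^\star)+\tau^2M_s(d_k-d_{k+1}).
\end{aligned}
\end{equation}
For $j=0$ we have $\tau=1$, and the terms in $\bar x^k$ are absent. Section~\ref{sec:fista} checks the resulting inequality for the FISTA variant.

Now $\psi(\bar x^k)\leq G_s(\bar x^k)$ by \eqref{eq:G}, and $\psi(x^\star)\leq0$ by \eqref{eq:saddle}. Multiplying by $(j+2)^2$ gives
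\[
(j+2)^2G_s(\bar x^{k+1})\leq\big((j+1)^2-1\big)G_s(\bar x^k)+4M_s(d_k-d_{k+1}).
\]
The sum of these inequalities over $j=0,\dots,m_s-1$ is
\[
(m_s+1)^2\sigma_s+\sum_{j=1}^{m_s-1}G_s(\bar x^{K_s+j})\leq4M_s(d_{K_s}-d_{K_{s+1}}).
\]
Since $G_s\geq-v_s$, this implies \eqref{eq:stage}.
\end{proof}

\subsection{The proof of Theorem~\ref{th:main}}
We may assume that $D_\Yc<\infty$. Set
\[
u_s:=a_sd_{K_s}+\frac{\omega D_\Yc}{(\omega-1)(m_s+1)} .
\]
From one stage to the next, $\beta_s$ is divided by $\omega$ and $m_s+1$ is multiplied by at least $\omega$.
So $a_s$ does not increase, and the second term of $u_s$ drops by at least $D_\Yc/(m_s+1)\geq\epsilon_sv_s$.
Lemmas~\ref{le:dual} and~\ref{le:primal} therefore give
\[
v_{s+1}-v_s\leq\sigma_s\leq u_s-u_{s+1},
\]
and \eqref{eq:last} yields $\sigma_s\leq u_0+v_0$. By \eqref{eq:G} and the definition of $D_\Yc$,
\[
P(\bar x^{K_{s+1}})-P^\star\leq\beta_s(\sigma_s+D_\Yc)\leq\beta_0\omega^{-s}(u_0+v_0+D_\Yc).
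\]
The bracket in \eqref{eq:main} equals $\beta_0^2(u_0+v_0+D_\Yc)$, so it remains to count iterations.
We have $m_{s+1}+\frac\omega{\omega-1}\leq\omega\big(m_s+\frac\omega{\omega-1}\big)$, and hence $m_s\leq\kappa_0\omega^s$. Summing gives
\begin{equation}\label{eq:count}
(\omega-1)K_{s+1}\leq\kappa_0(\omega^{s+1}-1),\qquad\text{that is,}\qquad\omega^{-s}\leq\eta_s .
\end{equation}
This proves \eqref{eq:main}.\qed

\subsection{The proof of Theorem~\ref{th:constr}}
Let $w_s:=(\omega^s\beta_s)^2$. The rule for $\beta_{s+1}$ says that $w_s=(1+\epsilon_{s+1})w_{s+1}$. Since $0\leq\epsilon_i\leq\omega^{-i}/m_0$,
\[
\beta_0\geq\sqrt{w_s}=\beta_0\prod_{i=1}^s(1+\epsilon_i)^{-1/2}\geq\beta_0\Big(1-\sum_{i\geq1}\epsilon_i\Big)\geq\rho_0 .
\]
Put $U_s:=w_sa_sd_{K_s}$ and $V_s:=(1+\epsilon_s)w_sv_s$.
The factor $w_sa_s=4\nm{A}^2\omega^{2s}/(m_s+1)^2$ does not increase, so the two lemmas give
\[
V_{s+1}-V_s\leq w_s(\sigma_s-\epsilon_sv_s)\leq U_s-U_{s+1}.
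\]
By \eqref{eq:last}, $w_s(\sigma_s+v_s)\leq U_0+V_0=\hat R_0^2$.
Thus $v_{s+1}\leq\sigma_s+v_s\leq r^2$, and $v_0\leq r^2$ holds by definition. Together with \eqref{eq:count}, this shows that for all $s\geq0$,
\begin{equation}\label{eq:bounds}
\nm{\dot y^s-y^\star}_\Yc\leq\sqrt2\,r,\qquad
\beta_s\sigma_s\leq\eta_s\hat R_0^2/\rho_0,\qquad
\beta_s\leq\beta_0\eta_s .
\end{equation}

The optimality condition for $\dot y^{s+1}=y_s(x)$ is
\[
Ax-\beta_s\big(\nabla p_\Yc(\dot y^{s+1})-\nabla p_\Yc(\dot y^s)\big)\in\partial g^*(\dot y^{s+1})\subseteq\dom g=b+\Kc .
\]
Hence $\dist_\Kc(Ax-b)\leq\beta_sL_{b_\Yc}\nm{\dot y^{s+1}-\dot y^s}_\Yc$, and \eqref{eq:feas} follows from \eqref{eq:bounds}.

For each $z\in\Kc$, \eqref{eq:saddle} gives $f^\star\leq\Lc(x,y^\star)\leq f(x)+\ip{Ax-b-z,y^\star}$. This proves the lower bound in \eqref{eq:obj}.
Finally, $\Lc(x,0)=f(x)$ and $\ell_s(x,0)\leq\sigma_s$, so
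\[
f(x)-f^\star\leq\beta_s\sigma_s+\beta_sb_\Yc(0,\dot y^s)\leq\beta_s\sigma_s+\tfrac12\beta_sL_{b_\Yc}\nm{\dot y^s}_\Yc^2 .
\]
The upper bound in \eqref{eq:obj} now follows from \eqref{eq:bounds}.\qed

\section{Appendix: The FISTA variant}\label{sec:fista}
Keep the notation of the proof of Lemma~\ref{le:primal}, and let $w:=(1-\tau)\bar x^k+\tau x^\star$.
In this variant, $w-\tilde x^k=\tau(x^\star-\hat x^k)$ and $w-\bar x^{k+1}=\tau(x^\star-\hat x^{k+1})$.
Apply \eqref{eq:upper}, and then \eqref{eq:three} to the Euclidean step that defines $\bar x^{k+1}$:
\[
G_s(\bar x^{k+1})\leq\psi(\bar x^{k+1})+\tfrac{M_s}2\nm{\bar x^{k+1}-\tilde x^k}_\Xc^2\leq\psi(w)+\tau^2M_s(d_k-d_{k+1}).
\]
By convexity of $\psi$, this is at most the last line of \eqref{eq:chain}.\qed

\end{document}
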